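# Error bounds for zero-preserving approximations with deep ReLU neural networks in $W^{s,p}$ norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a deep ReLU network must be to approximate a function $f\in W^{n,p}((0,1)^d)$, $n>d/p$, in the $W^{s,p}$ norm, $0\le s\le 1$, if it has to vanish wherever $f$ does. Such a network inherits homogeneous Dirichlet conditions from $f$ on all domains at once. The optimal number of weights for accuracy $\varepsilon$ is of order $\varepsilon^{-\gamma/2}$, where
$$\gamma=\max\Big\{\frac{d}{n-s},\ \frac{d-1}{(n-1/p)(1+1/p-s)}\Big\}.$$
The upper and lower bounds agree up to constants if the two entries differ, and up to logarithms if they coincide. Thus, preserving zeros is free in $L^p$, but can cost a power of $1/\varepsilon$ in stronger norms. In $W^{1,\infty}$ it is impossible.

## 1 Introduction

When neural networks serve as trial functions for a partial differential equation, their accuracy has to be measured in a Sobolev norm. Gühring, Kutyniok and Petersen [9], building on Yarotsky [25], showed that ReLU networks with $\mathcal O(\varepsilon^{-d/(n-s)}\log(1/\varepsilon))$ weights and logarithmic depth approximate a ball of $W^{n,p}((0,1)^d)$ to accuracy $\varepsilon$ in $W^{s,p}$. Much deeper networks halve this exponent. This was discovered for the uniform norm in [26], established in sharp form for $L^p$ norms in [17, 24], and proved up to logarithms for $W^{1,\infty}$ in [23].

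These results impose no boundary values. On polytopes, networks with exact boundary values can be obtained by emulating finite elements [11, 13]. On curved domains, one usually adds a penalty term [14] or multiplies the network by a given function that vanishes on the boundary [3, 20]. ReLU networks that vanish on the boundary by themselves are dense in $W_0^{1,p}(\Omega)$ for $p<\infty$ [6]. To our knowledge, their optimal approximation rate has not been studied.

### 1.1 Motivation: zeros and boundary values

The multiplication networks in [9, Proposition C.2 and Lemma C.5] approximate a product in $W^{1,\infty}$ and, like those in [25], vanish wherever the product vanishes. The second property is used for localization, and it is lost when the local pieces are summed. We ask whether it can be kept:

*How large must a ReLU network be that approximates $f$ in $W^{s,p}$ and vanishes wherever $f$ vanishes?*

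Such a network satisfies every homogeneous Dirichlet condition that $f$ satisfies, however irregular the domain. The classical relative of this question is copositive approximation of univariate functions with a fixed number of sign changes [12]. Here we assume nothing about the zero set.

### 1.2 Our contribution

Set
$$\gamma_1:=\frac d{n-s},\qquad \gamma_2:=\frac{d-1}{(n-1/p)(1+1/p-s)},\qquad \gamma:=\max\{\gamma_1,\gamma_2\}.$$
For $\gamma_1\neq\gamma_2$, we show that a constant multiple of $\varepsilon^{-\gamma/2}$ weights is necessary and sufficient. The networks in the upper bound also never take the wrong sign. The lower bound allows arbitrary depth, arbitrary real weights, and an architecture that depends on $f$.

If $\gamma_2<\gamma_1$, which includes all $s\le1/p$, then the constraint does not change the rate. In particular, for $s=0$ we obtain the optimal rate of [17, 24] on $W^{n,p}$ together with exact preservation of zeros. If $\gamma_2>\gamma_1$, then the constraint costs a power of $1/\varepsilon$, already for one fixed function on one fixed domain.

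The exponent $\gamma_2$ has the following informal explanation. A network that cannot store the exact position of a hypersurface can vanish on it only by vanishing on much of a surrounding layer. A layer of thickness $\tau$ causes an error of order $\tau^{1+1/p-s}$, and locating a regular zero set of $f$ to within $\tau$ takes about $\tau^{-(d-1)/(n-1/p)}$ bits. Related effects occur for polygonal approximations of curved domains [19], and in the rates of Petersen and Voigtlaender [15] for functions that jump across a hypersurface.

The main difficulty in the upper bound is that the zero set need not be a hypersurface and may have infinite area. We show that the part of it where $f$ is steep is always small, and refine the approximation accordingly.

### 1.3 Outline

Sections 2 and 3 fix the setting. The results are stated in Section 4 and discussed in Section 5. Appendix A studies Sobolev functions near their zero sets. The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

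### 1.4 Notation

Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on $d,n,p,s$ and the radius $B$ introduced below. We write $a\asymp b$ if $cb\le a\le Cb$. Logarithms are to base 2, and $1/\infty=0$. The symbol $|\cdot|$ denotes the Euclidean norm, Lebesgue measure or cardinality. For a finite family of nonnegative numbers $a_m$, we write $a_k^*$ for its $k$-th largest entry, with $a_k^*=0$ if there are fewer than $k$ entries.

## 2 Neural networks

We use the networks of [9], which allow skip connections. Let $\varrho(t)=\max\{0,t\}$.

**Definition 2.1.** A *neural network* $\Phi$ with $L(\Phi)=L$ layers consists of matrices $W_l$ and vectors $b_l$, $1\le l\le L$. Its *realization* is $R_\varrho(\Phi)(x)=x_L$, where $x_0=x$ and
$$x_l=\varrho\big(W_l(x_0,\dots,x_{l-1})+b_l\big)\quad(1\le l<L),\qquad x_L=W_L(x_0,\dots,x_{L-1})+b_L .$$
The *number of weights* $M(\Phi)$ is the number of nonzero entries of all $W_l$ and $b_l$. An *architecture* $\mathcal A$ prescribes the sizes of $L(\mathcal A)$ layers and a set of $M(\mathcal A)$ entries that may be nonzero.

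Running networks in parallel adds their numbers of weights. Composing two networks adds their numbers of layers and at most doubles the sum of their numbers of weights [9, Section 2].

## 3 Sobolev spaces

For $0<s<1$ and $p<\infty$, we use the Sobolev–Slobodeckij norm
$$\|u\|_{W^{s,p}(\Omega)}^p=\|u\|_{L^p(\Omega)}^p+\int_\Omega\int_\Omega\frac{|u(x)-u(y)|^p}{|x-y|^{d+sp}}\,dx\,dy .$$
For $p=\infty$ we use the $s$-Hölder norm. On $\mathbb R^d$, we have the standard interpolation inequality
$$\|u\|_{W^{s,p}}\le C\|u\|_{L^p}^{1-s}\|u\|_{W^{1,p}}^s .\tag{3.1}$$
If at most $2^d$ of finitely many functions $u_m$ are nonzero at any point, then
$$\Big\|\sum_m u_m\Big\|_{W^{s,p}}\le C\,\big\|(\|u_m\|_{W^{s,p}})_m\big\|_{\ell^p}.\tag{3.2}$$
For fractional $s$, this holds because at most $2^{d+1}$ of the differences $u_m(x)-u_m(y)$ are nonzero.

Let $\mathcal F_{n,d,p,B}$ be the closed ball of radius $B$ in $W^{n,p}((0,1)^d)$. For $n>d/p$, we identify its elements with their continuous representatives on $[0,1]^d$.

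## 4 Zero-preserving approximations with deep ReLU neural networks

Except in Proposition 4.6, we assume that $d,n\in\mathbb N_{\ge2}$ and
$$1\le p\le\infty,\qquad n>d/p,\qquad 0\le s\le1,\qquad (s,p)\ne(1,\infty),\qquad B>0 .$$

**Definition 4.1.** A network $\Phi$ *preserves the zeros* of $f$ if $R_\varrho(\Phi)(x)=0$ for every $x\in[0,1]^d$ with $f(x)=0$. It *respects the sign* of $f$ if $R_\varrho(\Phi)(x)f(x)>0$ for every $x\in[0,1]^d$ with $R_\varrho(\Phi)(x)\ne0$.

The second property implies the first.

### 4.1 Upper complexity bounds

**Theorem 4.2.** *Let $\gamma_1\ne\gamma_2$. For every $\varepsilon\in(0,1/2)$ and every integer $L\ge\log(1/\varepsilon)$, there is an architecture $\mathcal A$ with*

1. $L(\mathcal A)\le CL$,
2. $M(\mathcal A)\le C\big(\varepsilon^{-\gamma}/L+\varepsilon^{-\gamma/2}\big)$,

*such that every $f\in\mathcal F_{n,d,p,B}$ admits a network $\Phi$ with architecture $\mathcal A$ that respects the sign of $f$ and satisfies*
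$$\|R_\varrho(\Phi)-f\|_{W^{s,p}((0,1)^d)}\le\varepsilon .$$
*If $\gamma_1=\gamma_2$, the same holds with an additional factor $\log^{2+\gamma}(1/\varepsilon)$ in the bound for $M(\mathcal A)$.*

Restriction to a subdomain gives the following consequence.

**Corollary 4.3.** *Let $\Omega\subset(0,1)^d$ be any open set, and let $f\in\mathcal F_{n,d,p,B}$ vanish on $\partial\Omega$. Then the network from Theorem 4.2 vanishes on $\partial\Omega$ and has error at most $\varepsilon$ in $W^{s,p}(\Omega)$. The architecture and the constants do not depend on $\Omega$.*

On a Lipschitz domain, this applies to every $f\in W^{n,p}(\Omega)$ with zero trace, by Stein's extension theorem [18].

### 4.2 Lower complexity bounds

To treat weights and layers together, we set
$$V(\Phi):=M(\Phi)\cdot\min\big\{M(\Phi),\ L(\Phi)\log(M(\Phi)+1)\big\}.$$

**Theorem 4.4.** *For every sufficiently small $\varepsilon>0$, there is $f\in\mathcal F_{n,d,p,B}$ with the following property. Every network $\Phi$ that preserves the zeros of $f$ and satisfies $\|R_\varrho(\Phi)-f\|_{W^{s,p}((0,1)^d)}\le\varepsilon$ has*
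$$V(\Phi)\ge c\,\varepsilon^{-\gamma},\qquad\text{and hence}\qquad M(\Phi)\ge c\,\varepsilon^{-\gamma/2}.$$

The larger exponent persists when neither the function nor the domain depends on $\varepsilon$.

**Theorem 4.5.** *Let $\gamma_2>\gamma_1$. There are an open set $\Omega\subset\subset(0,1)^d$ with boundary of class $C^{n-1,1-1/p}$ and a function $f\in W^{n,p}((0,1)^d)$ vanishing on $\partial\Omega$ such that the following holds for all sufficiently small $\varepsilon$. If $R_\varrho(\Phi)=0$ on $\partial\Omega$ and $\|R_\varrho(\Phi)-f\|_{W^{s,p}(\Omega)}\le\varepsilon$, then*
$$V(\Phi)\ge c\,\varepsilon^{-\gamma_2}\log^{-2-2\gamma_2/p}(1/\varepsilon).$$

Without the boundary condition, $\mathcal O(\varepsilon^{-\gamma_1/2})$ weights suffice for the same function (Remark B.4). The last result explains the restrictions on the parameters.

**Proposition 4.6.** *Let $d\ge2$, and suppose that $(s,p)=(1,\infty)$ or that $n<d/p$. Then some $f\in\mathcal F_{n,d,p,B}$ has positive $W^{s,p}$ distance from the set of all realizations that preserve its zeros. For $n<d/p$, preservation is understood almost everywhere.*

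## 5 Discussion and future work

- *Practical relevance.* In $H^1$, that is, for $s=1$ and $p=2$, we have $\gamma_2>\gamma_1$ exactly when $(d-2)(2n-3)>2$. Exact Dirichlet conditions therefore leave the rate unchanged in the plane. In three dimensions, they worsen it as soon as $n\ge3$. The lower bounds concern worst-case domains, and make no claim about special shapes such as balls.

- *Other activation functions.* The lower bounds use the networks only through the VC-dimension of their zero sets. The estimate $M(\Phi)\ge c\varepsilon^{-\gamma/2}$ therefore holds for every fixed continuous piecewise polynomial activation function. It does not apply when the network is multiplied by a given defining function of the domain, since that factor already contains the boundary.

- *Remaining logarithms.* We do not know whether a logarithmic factor is necessary when $\gamma_1=\gamma_2$. For a prescribed depth well below $\varepsilon^{-\gamma/2}$, the bounds also differ by a logarithm.

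- *Complexity of the weights.* As in [17, 24, 26], the deepest networks constructed here store many bits in a single weight. We have not studied the constraint in finite precision.

## A Sobolev functions near their zero sets

In Appendices A and B, we fix $f\in\mathcal F_{n,d,p,B}$ and extend it so that $\|f\|_{W^{n,p}(\mathbb R^d)}\le C$, see [18].

### A.1 Level set estimate

The first lemma says that $f$ is rarely both small and steep. Estimates of this kind are familiar from quantitative Sard theory [27] and from the regularity of roots of smooth functions [7].

**Lemma A.1.** *Let $r$ be a real number with $1/(n-1)\le r\le p$. Then, for all $a>0$,*
$$\int_{[-1,2]^d\cap\{|f|\le a\}}|\nabla f|^{1+r}\,dx\le C_r\,a .$$

*Proof.* Let $u\in W^{n,1}((-1,2))$ and $y\in\mathbb R$, and take finitely many solutions $t_1<t_2<\cdots$ of $u(t)=y$. Split them into consecutive groups of $n$, with fewer than $n$ left over. On the interval $I$ spanned by a group, each of $u',\dots,u^{(n-1)}$ has a zero by Rolle's theorem. Hence
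$$\max_I|u'|\le|I|^{n-2}\|u^{(n)}\|_{L^1(I)} .$$
We raise this to the power $1/(n-1)$, sum over the disjoint intervals $I$, and apply Hölder's inequality. For the remaining solutions we use $\|u'\|_{L^\infty}\le C\|u\|_{W^{n,1}}$. This gives
$$\|(u'(t_i))_i\|_{\ell^r}\le\|(u'(t_i))_i\|_{\ell^{1/(n-1)}}\le C\|u\|_{W^{n,1}} .$$
By the area formula,
$$\int_{\{|u|\le a\}}|u'|^{1+r}\,dt=\int_{-a}^a\sum_{u(t)=y}|u'(t)|^r\,dy\le C_r\,a\,\|u\|_{W^{n,1}}^r .$$
Apply this to the restrictions of $f$ to almost all lines parallel to a coordinate axis. Since $r\le p$, the integral of $\|u\|_{W^{n,1}}^r$ over these lines is at most $C_r\|f\|_{W^{n,p}}^r$. Summing over the $d$ directions proves the claim. ∎

### A.2 Local polynomials

For $j\in\mathbb N_0$, let $h=2^{-j}$ and $I_j=\{0,\dots,2^j\}^d$. To $m\in I_j$ we associate a cube, a local variable and a hat function:
$$Q_{j,m}=h(m+[-1,1]^d),\qquad y=x/h-m,\qquad \phi_{j,m}(x)=\prod_{i=1}^d\varrho(1-|y_i|).$$
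For $j\ge1$, the *parent* of $m$ is $m'=\lfloor m/2\rfloor\in I_{j-1}$, and $Q_{j,m}\subset Q_{j-1,m'}$. We write
$$\|u\|_{j,m}:=\|u\|_{L^\infty(Q_{j,m})}+h^{1-d/p}\|\nabla u\|_{L^p(Q_{j,m})} .$$

We choose local polynomials that can be computed from their parents using a bounded number of bits.

**Lemma A.2.** *There are polynomials $P_{j,m}$ of degree less than $n$ and numbers $\delta_{j,m}\ge h^{n+1}$ with the following properties:*

1. $\|f-P_{j,m}\|_{j,m}\le\delta_{j,m}$;
2. $\|(\delta_{j,m})_{m\in I_j}\|_{\ell^p}\le Ch^{n-d/p}$;
3. *the vector formed by $\delta_{j,m}$ and the coefficients of $P_{j,m}$ in the local variable is independent of $f$ for $j=0$. For $j\ge1$, it is the image of the parent's vector under a linear map from a finite list independent of $f,j,m$.*

*Proof.* By the Bramble–Hilbert lemma [5, Lemma 4.3.8], the Sobolev embedding and scaling, there are polynomials $\hat P_{j,m}$ of degree less than $n$ with
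$$2\|f-\hat P_{j,m}\|_{j,m}\le E_{j,m}:=Ch^{n-d/p}|f|_{W^{n,p}(Q_{j,m})} .$$
Note that $E_{j,m}\le E_{j-1,m'}$.

Put $P_{0,m}=0$. Let all $\delta_{0,m}$ equal a power of two, independent of $f$, that exceeds $1$, $E_{0,m}$ and $\|f\|_{0,m}$. For $j\ge1$, let $\delta_{j,m}$ be the smallest integer power of two that is at least
$$\max\{E_{j,m},\,2^{-n-1}\delta_{j-1,m'}\}.$$
Then $\delta_{j,m}/\delta_{j-1,m'}\in\{1,2^{-1},\dots,2^{-n-1}\}$, so $\delta_{j,m}\ge h^{n+1}$. Moreover,
$$\delta_{j,m}\le2E_{j,m}+2^{-n-1}\delta_{j-1,m'} .$$
Each parent has at most $2^d$ children. Hence the numbers $z_j=2^{j(n-d/p)}\|(\delta_{j,m})_m\|_{\ell^p}$ satisfy $z_j\le C+z_{j-1}/2$, which proves (2).

Suppose that (1) holds for the parent. Then
$$\|\hat P_{j,m}-P_{j-1,m'}\|_{j,m}\le\delta_{j,m}/2+2^d\delta_{j-1,m'}\le C\delta_{j,m}.$$
Round the coefficients of this difference, in the local variable of $Q_{j,m}$, to multiples of $\delta_{j,m}/N_0$. For a large fixed integer $N_0$, the rounding error has norm at most $\delta_{j,m}/2$. Thus (1) holds for
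$$P_{j,m}=P_{j-1,m'}+\frac{\delta_{j,m}}{N_0}\sum_{|\alpha|<n}k_\alpha y^\alpha,\qquad k_\alpha\in\mathbb Z,\quad|k_\alpha|\le C .$$
There are finitely many possibilities for the $k_\alpha$, for $\delta_{j,m}/\delta_{j-1,m'}$, and for the change of local variable. This proves (3). ∎

### A.3 Thresholding

We introduce the exponents
$$\theta:=\begin{cases}s-1/p,&s>1/p,\\ 1/(2d),&s\le1/p,\end{cases}\qquad \nu:=\theta\,(n-1-1/p),\qquad\mu:=n-s-\nu .$$
Our assumptions give $0<\theta<1$ and $\nu,\mu>0$. If $s>1/p$, then $(d-1)/\mu=\gamma_2$. If $s\le1/p$, then $\nu<(n-s)/d$ and $(n-1/p)(1+1/p-s)\ge n-s$, so both $(d-1)/\mu$ and $\gamma_2$ are smaller than $\gamma_1$. In either case,
$$\gamma=\max\{\gamma_1,(d-1)/\mu\},\qquad\text{and}\qquad \gamma_1=\gamma_2\iff\nu=(n-s)/d.\tag{A.1}$$

By equivalence of norms, there is $c_1\in(0,1]$ such that, on any cube, the mean absolute deviation of a polynomial of degree less than $n$ from its mean is at least $c_1$ times its oscillation. We call $Q_{j,m}$ *steep* if
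$$\min_{Q_{j,m}}|P_{j,m}|\le5\delta_{j,m}\qquad\text{and}\qquad\max_{Q_{j,m}}|P_{j,m}|\ge10\,\delta_{j,m}/c_1 .$$
Let $A_{j,m}=\max_{Q_{j,m}}|P_{j,m}|$ for steep cubes, and $A_{j,m}=0$ otherwise. Define the error indicator
$$e_{j,m}:=h^{d/p-s}\,\delta_{j,m}^{1-\theta}\,(\delta_{j,m}+A_{j,m})^\theta$$
and the threshold function
$$\zeta_\delta(t):=2\varrho(t-2\delta)-\varrho(t-4\delta)-2\varrho(-t-2\delta)+\varrho(-t-4\delta).$$
Thus $\zeta_\delta(t)=0$ for $|t|\le2\delta$, and $\zeta_\delta(t)=t$ for $|t|\ge4\delta$.

**Lemma A.3.** *Fix $j,m$ and omit these indices. Let $q$ be Lipschitz on $Q$, with $|q-P|\le\delta$ and $h|\nabla(q-P)|\le\delta$. Then $f\,\zeta_\delta(q)>0$ at every point of $Q$ where $\zeta_\delta(q)\ne0$, and*
$$\|\phi\,(f-\zeta_\delta(q))\|_{W^{s,p}(\mathbb R^d)}\le Ce .$$

*Proof.* The first assertion follows from $|f-q|\le2\delta$. Lemma A.2(1), the product rule and (3.1) give
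$$\|\phi(f-q)\|_{W^{s,p}}\le Ch^{d/p-s}\delta\le Ce.$$
It remains to estimate $w=\phi\,(q-\zeta_\delta(q))$.

If $\min_Q|P|>5\delta$, then $w=0$. Otherwise $\max_Q|P|\le C(\delta+A)$, and hence $|\nabla P|\le C(\delta+A)/h$ on $Q$. With $\ell=h\delta/(\delta+A)\le h$, we claim that
$$\|w\|_{L^\infty}\le2\delta,\qquad\|\nabla w\|_{L^\infty}\le C\delta/\ell,\qquad\|\nabla w\|_{L^1}\le C\delta h^{d-1}.\tag{A.2}$$
The first two bounds are immediate. For the third, observe that
$$|\nabla(q-\zeta_\delta(q))|\le\mathbf 1_{\{|P|\le5\delta\}}\,(|\nabla P|+\delta/h)$$
almost everywhere. On a line parallel to the $i$-th axis, $P$ has fewer than $n$ intervals of monotonicity. The integral of $\mathbf 1_{\{|P|\le5\delta\}}|\partial_iP|$ along the line is therefore at most $10n\delta$, and (A.2) follows.

We have to show that $\|w\|_{W^{s,p}}\le Ch^{d/p-s}\delta(h/\ell)^\theta$. The $L^p$ norm satisfies this bound, which settles $s=0$. If $p=\infty$ and $s>0$, the Hölder seminorm is at most $C\delta\ell^{-s}$, and $\theta=s$. If $s=1$, we use $\|\nabla w\|_{L^p}^p\le\|\nabla w\|_{L^\infty}^{p-1}\|\nabla w\|_{L^1}$ and $\theta\ge1-1/p$.

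In the remaining case, (A.2) yields
$$\|w(\cdot+z)-w\|_{L^p}^p\le C\delta^ph^d\min\{1,|z|/\ell\}^{p-1}\min\{1,|z|/h\}.$$
Integration against $|z|^{-d-sp}\,dz$ bounds the $p$-th power of the seminorm by
$$C\delta^ph^{d-sp}\Big((\ell/h)^{1-sp}+\int_{\ell/h}^1t^{-sp}\,dt+1\Big)\le C\delta^ph^{d-sp}(h/\ell)^{\theta p}.$$
The last step uses $sp\le1+\theta p$ and $\theta>0$. ∎

### A.4 Distribution of the local errors

The next estimate replaces any regularity assumption on the zero set.

**Lemma A.4.** *For $j\in\mathbb N_0$ and $k\in\mathbb N$, the $k$-th largest of the numbers $e_{j,m}$, $m\in I_j$, satisfies*
$$k^{1/p}e^*_{j,k}\le Ch^{n-s}\big(1+\max\{h,kh^d\}^{-\nu}\big).$$

*Proof.* **Step 1 (Counting steep cubes).** On a steep cube, the oscillation of $P$ is at least $A/2$. The mean absolute deviation of $f$ from its mean is thus at least $c_1A/2-2\delta\ge c_1A/4$. By the Poincaré inequality,
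$$\frac1{|Q|}\int_Q|\nabla f|\,dx\ge cA/h.\tag{A.3}$$
If $a<A\le2a$, then also $|f|\le3a$ on $Q$. The cubes have bounded overlap, so Lemma A.1 and Jensen's inequality give
$$|\{m:a<A_{j,m}\le2a\}|\cdot h^d(a/h)^{1+r}\le C_r\,a .$$
Summing the resulting counts over $a,2a,4a,\dots$, we obtain
$$A^*_{j,k}\le Ch\,(kh^{d-1})^{-1/r}\qquad\text{for } r\in\{1/(n-1),\,p\}.$$
For $r=p=\infty$, this follows directly from (A.3).

**Step 2 (Combining the bounds).** Put $\bar\delta=h^{n-d/p}k^{-1/p}$ and $\bar A=h(kh^{d-1})^{-1/r}$. Apply Lemma A.2(2) and Step 1 with $\lceil k/2\rceil$ in place of $k$. Apart from fewer than $k$ exceptions, all $m$ satisfy $\delta_{j,m}\le C\bar\delta$ and $A_{j,m}\le C\bar A$. Since the indicator is increasing in $\delta$ and $A$,
$$k^{1/p}e^*_{j,k}\le Ch^{n-s}(1+\bar A/\bar\delta)^\theta .$$
The ratio $\bar A/\bar\delta$ equals $h^{-(n-1-1/p)}$ for $r=p$, and $(kh^d)^{-(n-1-1/p)}$ for $r=1/(n-1)$. Taking the smaller value proves the lemma. ∎

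## B Upper bounds for approximations

We first refine the hat functions with the largest indicators, following the principle of Birman and Solomyak [4]. The resulting weighted partition of unity is of the kind used for hierarchical splines [22].

**Lemma B.1.** *Let $\gamma_1\ne\gamma_2$ and $\varepsilon\in(0,1/2)$. There are positive integers $J\le C\log(1/\varepsilon)$ and $T_0,\dots,T_J$, independent of $f$, as well as sets $\Lambda_j\subset I_j$ and numbers $\lambda_{j,m}\in[0,1]$, $m\in\mathbb Z^d$, such that:*

1. $\sum_{j=0}^J\sum_{m\in\Lambda_j}\lambda_{j,m}\phi_{j,m}=1$ *on $[0,1]^d$;*
2. $\sum_{j=0}^J\|(e_{j,m})_{m\in\Lambda_j}\|_{\ell^p}\le C\varepsilon$;
3. *the elements of $\Lambda_j$ and all their ancestors number at most $T_j$, and $\sum_j\sqrt{T_j}\le C\varepsilon^{-\gamma/2}$;*
4. *the vectors $(\lambda_{j,m+v})_{v\in\{0,1\}^d}$, $m\in I_j$, have the property in Lemma A.2(3).*

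*If $\gamma_1=\gamma_2$, then (2) holds with $C\varepsilon\log(1/\varepsilon)$, and the last bound in (3) is replaced by $T_j\le C\varepsilon^{-\gamma}\log(1/\varepsilon)$.*

*Proof.* **Step 1 (Budgets).** Set
$$K=\varepsilon^{-\gamma},\qquad j_0=\Big\lceil\frac{\log(1/\varepsilon)}{n-s}\Big\rceil,\qquad j_1=\Big\lceil\frac{\log(1/\varepsilon)}{\mu}\Big\rceil,\qquad\kappa_j=2^{jd}\Big(\frac{2^{-j(n-s)}}{\varepsilon}\Big)^{1/\nu}.$$
The $\kappa_j$ form a geometric progression with $\kappa_{j_0}\asymp\varepsilon^{-\gamma_1}$ and $\kappa_{j_1}\asymp\varepsilon^{-(d-1)/\mu}$. By (A.1), we have $\kappa_j\le CK$ for $j_0\le j\le j_1$, and the ratio of the progression differs from 1 if $\gamma_1\ne\gamma_2$. Define
$$K_j=\begin{cases}|I_j|,&j<j_0,\\ \lceil\sqrt{\kappa_jK}\rceil,&j_0\le j\le j_1,\\ \lfloor K_{j-1}/2\rfloor,&j>j_1.\end{cases}$$
Let $J$ be the first index with $K_J=0$, and put $k_j=K_j+1$. Then $J\le C\log(1/\varepsilon)$ and $k_j\le CK$. If $\gamma_1\ne\gamma_2$, summing geometric series gives
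$$\sum_{j=j_0}^{j_1}(\kappa_j/K)^t\le C_t,\qquad\sum_{j=0}^Jk_j^t\le C_tK^t\qquad(t>0).\tag{B.1}$$

**Step 2 (Refinement).** We define functions $\omega_j$ on $[0,1]^d$, starting with $\omega_0=1$. Each $\omega_j$ will be continuous and multi-affine on the dyadic cubes of side $2^{-j}$. Hence
$$\omega_j=\sum_{m\in I_j}\lambda_{j,m}\phi_{j,m},\qquad\lambda_{j,m}:=\omega_j(2^{-j}m).$$
Set $\lambda_{j,m}=0$ for $m\notin I_j$, and let $N_j=\{m:\lambda_{j,m}>0\}$. Let $S_j$ consist of the $\min\{K_j,|N_j|\}$ elements of $N_j$ with the largest indicators $e_{j,m}$. Put
$$\Lambda_j=N_j\setminus S_j,\qquad\omega_{j+1}=\sum_{m\in S_j}\lambda_{j,m}\phi_{j,m}.$$
Then $0\le\omega_{j+1}\le\omega_j$ and $\omega_{J+1}=0$, so (1) follows by telescoping.

For $v\in\{0,1\}^d$, the number $\lambda_{j,m+v}$ is a linear combination of the numbers $\lambda_{j-1,m'+v'}$, $v'\in\{0,1\}^d$, with coefficients in $2^{-d}\mathbb Z\cap[0,1]$. This gives (4).

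Each hat function is nonzero at no more than $3^d$ nodes of the next level, so $|N_j|\le3^dK_{j-1}$. Together with $|I_{j_0}|\le CK_{j_0}$, this shows that $|N_j|\le Ck_j$ for all $j$.

**Step 3 (Error).** For $j<j_0$, the set $\Lambda_j$ is empty. For $m\in\Lambda_j$, we have $e_{j,m}\le e^*_{j,k_j}$. Thus Lemma A.4 gives
$$\|(e_{j,m})_{m\in\Lambda_j}\|_{\ell^p}\le C2^{-j(n-s)}\big(1+\max\{2^{-j},k_j2^{-jd}\}^{-\nu}\big).$$
For $j_0\le j\le j_1$, the right side is at most $C2^{-j(n-s)}+C\varepsilon(\kappa_j/K)^{\nu/2}$. For $j>j_1$, it is at most $C2^{-j\mu}$. Summation using (B.1) proves (2). If $\gamma_1=\gamma_2$, each level still contributes at most $C\varepsilon$.

**Step 4 (Ancestors).** Let $m\in\Lambda_j$, $x=2^{-j}m$ and $i\le j$. Since $\omega_i(x)\ge\omega_j(x)>0$, there is $\tilde m\in N_i$ with $\phi_{i,\tilde m}(x)>0$. The ancestor $\lfloor2^ix\rfloor$ of $m$ therefore lies in $\tilde m-\{0,1\}^d$. So $\Lambda_j$ has at most $C\min\{k_i,k_j\}$ ancestors on level $i$, and we can take
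$$T_j=\Big\lceil C\sum_{i\le j}\sqrt{k_ik_j}\Big\rceil .$$
In all cases $T_j\le CK\log(1/\varepsilon)$. If $\gamma_1\ne\gamma_2$, then (B.1) gives $T_j\le C\sqrt{k_jK}$, and
$$\sum_j\sqrt{T_j}\le CK^{1/4}\sum_jk_j^{1/4}\le C\sqrt K .\qquad∎$$

Next we record a variant of the multiplication networks of [9, 16, 25] that respects signs.

**Lemma B.2.** *Fix $k\in\mathbb N$ and $\Gamma\ge1$. For $\eta\in(0,1/2)$, there is a network with at most $C_{k,\Gamma}\log(1/\eta)$ weights and layers whose realization $\Pi$ satisfies:*

1. $\|\Pi(t)-t_1\cdots t_k\|_{W^{1,\infty}((-\Gamma,\Gamma)^k)}\le\eta$;
2. *$\Pi(t)$ has the sign of $t_1\cdots t_k$ on $[-\Gamma,\Gamma]^k$;*
3. *$\Pi(t)=0$ for every $t\in\mathbb R^k$ with a vanishing coordinate.*

*Proof.* The piecewise linear interpolant $\mathrm{sq}$ of $t^2$ on $[0,1]$ with mesh size $2^{-b}$ is realized with $\mathcal O(b)$ weights and layers. Its $W^{1,\infty}$ error is at most $2^{-b}$ [9, Proposition C.1 and its proof]. For $k=2$, take
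$$\Pi(t_1,t_2)=\Gamma^2\Big(\mathrm{sq}\Big(\frac{|t_1+t_2|}{2\Gamma}\Big)-\mathrm{sq}\Big(\frac{|t_1-t_2|}{2\Gamma}\Big)\Big).$$
Property (1) holds for a suitable $b\le C_\Gamma\log(1/\eta)$. Property (2) holds because $\mathrm{sq}$ is strictly increasing on $[0,1]$. If $t_1t_2=0$, the two arguments of $\mathrm{sq}$ coincide, which gives (3).

For $k>2$, iterate this construction $k-1$ times with a larger fixed range and tolerance $c_{k,\Gamma}\eta$. For $k=1$, use the identity. ∎

Two further operations can be performed exactly.

**(E1)** The binary digits of an integer $0\le t<2^b$ are computed with $\mathcal O(b)$ weights and layers. For $i=b-1,\dots,0$, put $\beta_i=\varrho(t-2^i+1)-\varrho(t-2^i)$ and replace $t$ by $t-2^i\beta_i$. This is the bit extraction of [2].

**(E2)** Given a fixed finite list of affine maps and an integer input $a$, the $a$-th map can be applied to a vector from a prescribed bounded set with $\mathcal O(1)$ weights. Indeed, $\beta=\varrho(1-|a-i|)$ indicates whether $a=i$, and $\beta t=\varrho(t+2\Gamma\beta-\Gamma)-\Gamma\beta$ for $|t|\le\Gamma$.

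The following lemma adapts the blockwise memorization in [21, 26] to trees. Storing a traversal of the tree avoids the logarithmic cost of storing addresses. Letters are encoded by positive integers, and the parent of a word is obtained by deleting its last letter.

**Lemma B.3.** *Fix a finite alphabet, a finite list of linear maps on $\mathbb R^k$, and $\xi_\varnothing\in\mathbb R^k$. For $T,b,G\in\mathbb N$, there is an architecture with $\mathcal O(T/G+G+b)$ weights and $\mathcal O(G+b)$ layers that has the following property.*

*Let $\mathcal T$ be a prefix-closed set with at most $T$ nonempty words, all of length at most $b$. For each nonempty $u\in\mathcal T$, let $\xi_u$ be the image of its parent's vector under a map from the list. Then some network with this architecture sends every word $u$ of length $b$ to $\xi_u$ if $u\in\mathcal T$, and to $0$ otherwise.*

*Proof.* **Step 1 (Encoding).** Number the letters and the maps by elements of $\{1,\dots,D-1\}$, where $D$ is a power of two. Label each nonempty word of $\mathcal T$ by the number of its map. For a word $u=u_1\cdots u_i$, put
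$$\langle u\rangle=\sum_{t=1}^iu_tD^{t-i-1}\in[0,1).$$
The codes of distinct words of length at most $b$ differ by at least $D^{-b}$. Appending a letter $a$ acts on the code by $z\mapsto(z+a)/D$, and removing it acts by $z\mapsto Dz-a$.

Traverse $\mathcal T$ depth first, in lexicographic order. Let $z$ be the code of the current word, and let $z'$ be the code of the sequence of labels along its path. The traversal has at most $2T$ steps, each of which applies an affine map from a fixed finite list to $(z,z')$. Every word of length $b$ in $\mathcal T$ is reached exactly once.

Divide the traversal into blocks of $G$ steps, padding the last block with identity maps. A block is described by its initial pair $(z,z')$ and one integer with $\mathcal O(G)$ binary digits that lists its steps.

**Step 2 (Selecting a block).** For words $u\in\mathcal T$ of length $b$, the index of the block that reaches $u$ is a nondecreasing function of the integer $N=\sum_tu_tD^{b-t}$. Extend it to a nondecreasing step function on all integers. The three numbers describing the selected block are then step functions of $N$ with at most $2T/G$ jumps. A jump at an integer $a$ is realized by a multiple of $\varrho(N-a+1)-\varrho(N-a)$.

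**Step 3 (Decoding).** Extract and execute the $G$ steps using (E1) and (E2). After each step, compute
$$\varrho\big(z'-D^b|z-\langle u\rangle|\big),$$
and add these $G$ numbers. The sum is the code of the labels along $u$ if $u\in\mathcal T$, and zero otherwise. Multiply it by $D^b$ and extract its $b$ digits in base $D$. Finally, apply the corresponding maps successively to $\xi_\varnothing$, with the digit 0 standing for the zero map.

This step uses $\mathcal O(G+b)$ weights and layers. Only the values of the weights in Step 2 depend on $\mathcal T$ and its labels. ∎

**Proof of Theorem 4.2.** We construct one subnetwork for each level $j\le J$ and each residue class $\sigma\in\{0,1,2\}^d$, and add their outputs. Throughout, $x\in[0,1]^d$.

**Step 1 (Locating the cube).** Put $t_i=2^jx_i-\sigma_i+3$ and $H_i=\varrho(1-\operatorname{dist}(t_i,3\mathbb Z))$. The maps $t\mapsto|t-3\cdot2^k|$, applied for $k=j,\dots,0$, preserve the distance to $3\mathbb Z$ and bring $t_i$ into $[0,3]$. On that interval, the required function is $\varrho(1-t)+\varrho(t-2)$. Thus $H_i$ is computed with $\mathcal O(j+1)$ weights.

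All $H_i$ are positive exactly when $x$ lies in the interior of $Q_{j,m}$ for some $m\in I_j$ with $m\equiv\sigma\pmod 3$. This $m$ is unique, and $\prod_iH_i=\phi_{j,m}(x)$. In this case $t_i+1\in[3l,3l+2]$, where $m_i=3l+\sigma_i-3$ and $0\le l<2^{j+1}$. The recursion in (E1), with the powers of two multiplied by 3, extracts the binary digits of $l$ from $t_i+1$. Hence $m$, its binary digits, and $y=2^jx-m$ are computed with $\mathcal O(j+1)$ weights.

**Step 2 (Retrieving the local data).** Identify $m\in I_j$ with the word of its $j+1$ binary digit vectors, most significant first. Its nonempty proper prefixes correspond to its ancestors. By Lemmas A.2(3) and B.1(4), Lemma B.3 applies to the tree generated by $\Lambda_j$. At the root we use any fixed nonzero vector, and we add to the list finitely many maps that produce the vectors on level 0. We take
$$b=j+1,\qquad T=T_j,\qquad G=\min\{L,\lceil\sqrt{T_j}\rceil\}.$$
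The resulting network returns $\lambda_{j,m}$, $\delta_{j,m}$ and the coefficients of $P_{j,m}$ if $m\in\Lambda_j$, and zeros otherwise.

**Step 3 (Evaluation).** Evaluate each term of $P_{j,m}$, a product of a coefficient and fewer than $n$ coordinates of $y$, by Lemma B.2. Call the sum $q_{j,m}$. The output of the subnetwork is
$$\Pi\big(H_1,\dots,H_d,\ \lambda_{j,m},\ \zeta_{\delta_{j,m}}(q_{j,m})\big).\tag{B.2}$$
Here $(t,\delta)\mapsto\zeta_\delta(t)$ is realized by four neurons.

If some $H_i$ vanishes, then (B.2) is zero by Lemma B.2(3), whatever values the preceding steps produce. It is also zero if $m\notin\Lambda_j$. On the interior of $Q_{j,m}$ with $m\in\Lambda_j$, the retrieved data are constant. There, all factors are bounded by $C$ and have Lipschitz constants at most $C2^j$.

Since $\delta_{j,m}\ge2^{-(n+1)J}$ and $J\le C\log(1/\varepsilon)$, we can choose the tolerance $\eta=c\varepsilon^C$ with two properties. First, every $q_{j,m}$ satisfies the hypotheses of Lemma A.3. Second, the sum $R_\varrho(\Phi)$ of all outputs differs from
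$$F:=\sum_{j=0}^J\sum_{m\in\Lambda_j}\lambda_{j,m}\,\phi_{j,m}\,\zeta_{\delta_{j,m}}(q_{j,m})$$
by at most $\varepsilon$ in $W^{1,\infty}((0,1)^d)$.

**Step 4 (Sign, error and complexity).** By Lemmas A.3 and B.2(2), each output (B.2) is zero or has the strict sign of $f(x)$. Hence $\Phi$ respects the sign of $f$.

Let $\gamma_1\ne\gamma_2$. By Lemma B.1(1), (3.2), Lemma A.3 and Lemma B.1(2),
$$\|f-F\|_{W^{s,p}((0,1)^d)}\le C\sum_j\|(e_{j,m})_{m\in\Lambda_j}\|_{\ell^p}\le C\varepsilon .$$
Since $W^{1,\infty}$ embeds into $W^{s,p}$ on the cube, the error of $\Phi$ is also at most $C\varepsilon$.

The subnetworks run in parallel, so there are at most $C(L+\log(1/\varepsilon))$ layers. The number of weights is at most
$$C\sum_{j=0}^J\Big(\frac{T_j}L+\sqrt{T_j}+\log(1/\varepsilon)\Big)\le C\Big(\frac{\varepsilon^{-\gamma}}L+\varepsilon^{-\gamma/2}\Big).$$
The architecture does not depend on $f$. Replacing $\varepsilon$ by $\varepsilon/C$ proves the claim.

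If $\gamma_1=\gamma_2$, the same sum is larger by at most a factor $C\log^2(1/\varepsilon)$, and the error is at most $C\varepsilon\log(1/\varepsilon)$. We then replace $\varepsilon$ by $c\varepsilon/\log(1/\varepsilon)$. ∎

**Remark B.4.** If zeros need not be preserved, omit $\zeta_\delta$ and use only the level $j_0$, with $\Lambda_{j_0}=I_{j_0}$. The first estimate in the proof of Lemma A.3 and Lemma A.2(2) bound the error by $C\varepsilon$. The tree has $\mathcal O(\varepsilon^{-\gamma_1})$ nodes, so $\mathcal O(\varepsilon^{-\gamma_1/2})$ weights suffice.

## C Lower bounds for approximations

The lower bounds in [9, 25] show that accurate networks shatter many points. We use the VC-dimension through the $\varepsilon$-net argument of Haussler and Welzl [10]: a zero set of low complexity that contains many random points must have large volume.

We need the following result. For a fixed acyclic graph of ReLU units with $W\ge2$ parameters and $L$ layers, the sets on which the output is positive form a class of VC-dimension $\mathcal O(W^2)$ [8] and $\mathcal O(WL\log W)$ [1].

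**Proposition C.1.** *There are constants $C_0,c>0$ with the following property. Let $V\ge1$ and $K\ge C_0V$. Let $U_1,\dots,U_K\subset(0,1)^d$ be disjoint translates of $(0,\ell)^{d-1}\times(0,2\tau)$, where $\ell/\tau\in\mathbb N$. Then there are points $X_k\in U_k$, with last coordinates $a_k$, such that the following holds.*

*Suppose that $g>0$ and that $f\in W^{n,p}((0,1)^d)$ equals $g\,(x_d-a_k)$ on each $U_k$. If $\Phi$ preserves the zeros of $f$ and $V(\Phi)\le V$, then*
$$\|R_\varrho(\Phi)-f\|_{W^{s,p}(\{f>0\})}\ge c\,g\,\tau^{1-s}\,(K\ell^{d-1}\tau)^{1/p}.$$

*Proof.* **Step 1 (Counting zero sets).** Let $\mathcal Z$ be the class of zero sets of all networks with $V(\Phi)\le V$. After deleting unused neurons, a network with $M$ weights has at most $M$ hidden neurons. Since $M\log(M+1)\le V$, at most $2^{CV}$ graphs occur.

Apply the VC bounds above to $|R_\varrho(\Phi)|$. For each graph, the zero sets form a class of VC-dimension at most $CV$. By Sauer's lemma, $\mathcal Z$ cuts out at most $(CK/V)^{CV}$ subsets of any $2K$ points. For large $C_0$, this number is smaller than $2^{K/16-5}$.

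**Step 2 (Choosing the points).** Put $U=\bigcup_kU_k$. Choose $X_k,Y_k$ uniformly in $U_k$, all independently. Consider the following events:

- $E$: some $Z\in\mathcal Z$ contains all $X_k$ and satisfies $|U\setminus Z|>|U|/8$;
- $E'$: some $Z\in\mathcal Z$ contains all $X_k$ and misses at least $K/16$ of the $Y_k$.

Both are measurable, being finite unions of projections of Borel sets.

For a set $Z$ as in $E$, the number of missed $Y_k$ is at most $K$ and has expectation greater than $K/8$. Hence $\mathbb P(E')\ge\mathbb P(E)/16$.

Now condition on the unordered pairs $\{X_k,Y_k\}$. A given subset of these $2K$ points can witness $E'$ only if it splits at least $K/16$ pairs and each split pair has a prescribed order. This has probability at most $2^{-K/16}$. By Step 1, $\mathbb P(E')<2^{-5}$, and so $\mathbb P(E)<1/2$.

By symmetry, with probability at least $1/2$, at least half of the $X_k$ lie in the lower halves of their boxes. Fix such an outcome outside $E$. Let $U^+$ be the union of the upper halves of those boxes. Then $|U^+|\ge|U|/4$.

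**Step 3 (Estimating the error).** Let $f$ and $\Phi$ be as in the statement, so that $U^+\subset\{f>0\}$. The zero set $Z$ of $R_\varrho(\Phi)$ contains all $X_k$. Therefore $|U\setminus Z|\le|U|/8$, and $|Z\cap U^+|\ge|U^+|/2$.

Divide $U^+$ into cubes $Q$ of side $\tau$. At least a third of them satisfy $|Z\cap Q|\ge\tau^d/4$. For such a cube $Q\subset U_k$, the error $w=R_\varrho(\Phi)-f$ equals $-g(x_d-a_k)$ on $Z\cap Q$. Moreover,
$$|\{x\in Z\cap Q:|x_d-t|\ge\tau/16\}|\ge\tau^d/8\qquad\text{for every }t\in\mathbb R.\tag{C.1}$$

For $s=0$, use (C.1) with $t=a_k$. For $0<s<1$, use it with $t=y_d$ for each $y\in Z\cap Q$. This gives a set of pairs of measure at least $\tau^{2d}/32$ on which $|w(x)-w(y)|\ge g\tau/16$ and $|x-y|\le\sqrt d\,\tau$. For $s=1$, use that $\partial_dw=-g$ almost everywhere on $Z\cap Q$. In each case,
$$\|w\|_{W^{s,p}(Q)}\ge cg\tau^{1-s+d/p}.$$
Summing $p$-th powers over these cubes, or taking one cube if $p=\infty$, proves the proposition. ∎

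**Proof of Theorem 4.4.** Fix $\varphi\in C_c^\infty((-1/2,1/2)^d)$ with $\varphi=1$ on $[-1/4,1/4]^d$, and let $h=2^{-j}$ be small. Given centers $z_k$ and an integer power of two $\tau\le h/4$, put
$$\varphi_k(x)=\varphi((x-z_k)/h),\qquad U_k=z_k+(-h/4,h/4)^{d-1}\times(-\tau,\tau).$$
In both steps, the heights $a_k$ are given by Proposition C.1 with $V=K/C_0$.

**Step 1 (The exponent $\gamma_1$).** Let the $z_k$ be the centers of all $K=h^{-d}$ dyadic cubes of side $h$, and let $\tau=h/4$. For a small constant $c_0$, the function
$$f=c_0h^{n-1}\sum_k(x_d-a_k)\varphi_k$$
belongs to $\mathcal F_{n,d,p,B}$. Every network that preserves its zeros and has $V(\Phi)\le h^{-d}/C_0$ thus has error at least $ch^{n-s}$.

**Step 2 (The exponent $\gamma_2$).** Let the $z_k$ be the centers of the $K=h^{1-d}$ dyadic cells of side $h$ in $(0,1)^{d-1}\times\{1/2\}$. Choose $h^{n-1/p}/8<\tau\le h^{n-1/p}/4$. The function $u=\sum_k(a_k-1/2)\varphi_k$ satisfies
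$$\|u\|_{W^{n,p}}\le C\tau h^{-n}(Kh^d)^{1/p}\le C(Kh^{d-1})^{1/p}.\tag{C.2}$$
Hence $f=c_0(x_d-1/2-u)$ belongs to $\mathcal F_{n,d,p,B}$, and it equals $c_0(x_d-a_k)$ on $U_k$. Every network that preserves its zeros and has $V(\Phi)\le h^{1-d}/C_0$ has error at least
$$c\tau^{1+1/p-s}\ge ch^{(d-1)/\gamma_2}.$$

Use the construction with the larger exponent, and take the smallest dyadic $h$ for which the error bound exceeds $\varepsilon$. Then $K\asymp\varepsilon^{-\gamma}$, and the theorem follows. ∎

**Proof of Theorem 4.5.** Since $\gamma_2>\gamma_1$, we have $p>1$. Choose $f_0\in C^\infty(\mathbb R^d)$ such that $0$ is a regular value, $\{f_0\ge0\}$ is a compact subset of $(0,1)^d$, and $f_0=x_d-1/2$ on $[1/4,3/4]^d$.

For a large $j_*$, choose disjoint intervals $D_j\subset(1/3,2/3)$ of length $j^{-2}$, $j\ge j_*$. For each $j$, carry out Step 2 of the previous proof with $h=2^{-j}$, using only the bumps supported in $D_j\times(1/3,2/3)^{d-1}$. Their number is $K_j\asymp j^{-2}2^{j(d-1)}$. Call the resulting function $u_j$.

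The $u_j$ have disjoint supports, and (C.2) gives $\|u_j\|_{W^{n,p}}\le Cj^{-2/p}$. They are uniformly bounded in $C^{n-1,1-1/p}$ and tend to zero in $C^1$. Hence
$$f=f_0-\sum_{j\ge j_*}u_j$$
belongs to $W^{n,p}\cap C^{n-1,1-1/p}$ on the cube. For large $j_*$, we have $\partial_df\ge1/2$ on $[1/4,3/4]^d$. Thus $\Omega=\{f>0\}$ has the stated regularity, and $\partial\Omega=\{f=0\}$.

By Proposition C.1, a network that vanishes on $\partial\Omega$ and has $V(\Phi)\le K_j/C_0$ has error at least $cj^{-2/p}2^{-j(d-1)/\gamma_2}$ in $W^{s,p}(\Omega)$. Take the largest $j$ for which this exceeds $\varepsilon$. Then $j\le C\log(1/\varepsilon)$ and $K_j\ge c\varepsilon^{-\gamma_2}j^{-2-2\gamma_2/p}$, as required. ∎

**Proof of Proposition 4.6.** Let $(s,p)=(1,\infty)$, let $z$ be the center of the cube, and take $f=c_0(|x-z|^2-1/16)$. A realization is affine on each of finitely many polyhedra covering $\mathbb R^d$. The sphere $\{f=0\}$ is not contained in finitely many hyperplanes, so it meets the interior of one of these polyhedra. An affine function that vanishes on a spherical cap is zero. A zero-preserving realization therefore vanishes near a point where $|\nabla f|=c_0/2$, and its error is at least $c_0/(2\sqrt d)$.

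Now let $n<d/p$. For smooth $F$ and any point $z$, we have $\|F\,\varphi((\cdot-z)/h)\|_{W^{n,p}}\to0$ as $h\to0$. Start with the constant $B/2$ and multiply successively by $1-\varphi((\cdot-z_k)/h_k)$, where $(z_k)$ is dense in the cube. Choose $h_k$ so small that the $k$-th change has norm at most $2^{-k-2}B$. The limit is a nonzero element of $\mathcal F_{n,d,p,B}$ that vanishes almost everywhere on a dense open set. Every realization preserving its zeros vanishes on the whole cube. ∎
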